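\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\ud}{\mathrm d}
\def\P{{\mathbb P}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{SEQUENTIAL ESTIMATION WITH CONTROL AND STOPPING:\\ A SHORT PROOF BY MIXTURES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ekstr\"om and Karatzas studied the least-squares estimation of a Brownian drift with a sub-Gaussian prior, when the observer chooses both an intensity $u\in(0,1]$, at cost $h(u)$ per unit of time, and a time to stop. They showed that if $h(u)/u^2$ has a positive minimum at $u_0$, then the constant intensity $u_0$ is optimal; and that if $u_0=1$, it also gives the stochastically earliest optimal termination. We give a short proof of these results. It rests on one identity, which exhibits every controlled experiment as a mixture of uncontrolled ones, and it needs no differential equations and no results from optimal stopping theory.
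\end{abstract}

\section{Introduction and Summary}

An observer wants to learn an unknown quantity from a noisy signal. She may amplify the signal, at a price, and she may stop listening whenever she likes. \emph{Can she gain anything by adapting the amplification to what she has heard so far?}

\textsc{Ekstr\"om \& Karatzas} \cite{EK} answered this question in the following model. The unknown is a random variable $X$ with a sub-Gaussian distribution $\mu$, and the signal is
\begin{equation}\label{eq:Y}
Y(t)=X\int_0^t u(s)\,\ud s+W(t),\qquad 0\le t<\infty,
\end{equation}
where $W$ is a Brownian motion independent of $X$. A control $u(\cdot)$ with values in $(0,1]$ and a stopping time $\tau$, both based on $Y$, are chosen to minimize the expectation of
\[
\big(X-\widehat X(\tau)\big)^2+\int_0^\tau h\big(u(t)\big)\,\ud t .
\]
Here $\widehat X$ is the posterior mean and $h$ is positive. Their theorem says that if $h(u)/u^2$ is smallest at $u_0$, then the constant control $u_0$, stopped optimally, cannot be improved upon. If $u_0=1$, this ``full-bang'' control also ends the experiment first, in the stochastic order, among all optimal strategies. The purpose of this note is to prove that theorem more simply.

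\subsection{Preview}

The model is set up in section \ref{sec:model}. Section \ref{sec:bayes} recalls that the likelihood depends on the data only through $A=\int u^2\,\ud t$ and $Z=\int u\,\ud Y$. The main step is in section \ref{sec:mix}: \emph{under any control, the outcome $(X,A(\tau),Z(\tau))$ has the same law as the outcome of an experiment run at intensity $1$, with a stopping rule drawn by lottery in advance.} A lottery cannot do better than the best single rule, and an optimal lottery can use only optimal rules. These two remarks give the two halves of the theorem in section \ref{sec:results}, where the existence of a smallest optimal rule is obtained from \textsc{Fatou}'s lemma.

The proof in \cite{EK} works with the dynamics of the posterior mean. It introduces the innovations process, derives parabolic equations for the posterior moments, and inverts the posterior mean to get a stochastic differential equation. It then converts the error into a running cost, changes time, and appeals to uniqueness for that equation. Finally, it quotes from Markovian optimal stopping theory that a smallest optimal time exists and stays optimal in larger filtrations. Of these steps, our proof of Theorem \ref{thm:main} retains only the change of time. We perform it under the reference measure, where it produces an ordinary Brownian motion.

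The optimal time is also described in \cite{EK} as a first entry time, a fact quoted there from \cite{EKV}. Theorem \ref{thm:main} does not depend on this description, but we prove it in subsection \ref{sec:form} so that no part of the original statement is left to a citation. Section \ref{sec:ex} notes that the quadratic form of the error plays no role in the theorem.

\subsection{Related Work}

The model, the theorem, the statistics $(A,Z)$, and the idea of using $A$ as a clock and bounding the cost of control by a multiple of it, all come from \cite{EK}. The problem without control was analyzed by \textsc{Ekstr\"om, Karatzas \& Vaicenavicius} \cite{EKV}. The closest later work we know is by \textsc{Campbell, Gaitsgori \& Groenewald} \cite{CGG}. They use variational inequalities to show that a constant control is optimal for a broad class of losses, but only for two-point priors.

Our tools are classical. Randomized stopping times, and their representation as mixtures by means of quantiles, go back at least to \textsc{Baxter \& Chacon} \cite{BC} and \textsc{Edgar, Millet \& Sucheston} \cite{EMS}; see also \textsc{Shmaya \& Solan} \cite{SS}. Smallest optimal stopping times and their first-entry form belong to the general theory in \cite{ElK}, \cite{KQ}, \cite{PS}, and a functional-analytic existence proof without \textsc{Snell} envelopes is in \cite{PP}. We claim no novelty for these facts, and prove directly the cases we need. What is offered here is the route to the theorem through Proposition \ref{prop:mix}.

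\section{The Model}\label{sec:model}

We use the weak formulation of \cite{EK}. Since every object in it is a functional of $(X,Y)$, we take $X$ and $Y$ to be the coordinates on $\Omega=\R\times C[0,\infty)$. Under the reference measure $\P$, the process $Y$ is a standard Brownian motion, and $X$ is independent of $Y$ with law $\mu$. As in \cite{EK}, the prior has positive variance and is sub-Gaussian:
\begin{equation}\label{eq:prior}
\int_\R e^{\alpha b^2}\mu(\ud b)<\infty\qquad\text{for some }\alpha>0 .
\end{equation}

Let $\mathbb F=(\F(t))$ and $\mathbb G=(\G(t))$ be the right-continuous filtrations generated by $Y$ and by $(X,Y)$, and let $\T$ be the set of $\mathbb F$-stopping times with values in $[0,\infty]$. Thus $\rho\in\T$ means that $\{\rho<t\}\in\sigma(Y(s),\,s\le t)$ for all $t$, and $\T$ is closed under countable infima and suprema. Each $\rho\in\T$ is a Borel function of the path $Y$, so $\rho(B)$ makes sense for any continuous process $B$.

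For an $\mathbb F$-progressively measurable process $u(\cdot)$ with values in $(0,1]$, put
\[
A^u(t):=\int_0^t u^2(s)\,\ud s\le t,\qquad Z^u(t):=\int_0^t u(s)\,\ud Y(s).
\]
We write $u\in\U$ if $A^u(\infty)=\infty$ on every path. The controls of \cite{EK} are those with $\limsup_{t\to\infty}t^{-1}\int_0^tu(s)\,\ud s>0$. They include the constants, and they belong to $\U$ by the \textsc{Cauchy--Schwarz} inequality.

For $u\in\U$, let $\P^u$ be the probability measure whose density with respect to $\P$ on each $\G(t)$ is the martingale
\[
\Lambda^u(t):=\exp\Big(XZ^u(t)-\tfrac12X^2A^u(t)\Big).
\]
Under $\P^u$ the variable $X$ has law $\mu$, and \eqref{eq:Y} holds by the \textsc{Girsanov} theorem. Expectations under $\P$ and $\P^u$ are written $\E$ and $\E^u$. The superscript $1$ refers to the control $u\equiv1$, for which $A^1(t)=t$ and $Z^1=Y$.

\subsection{The Problem}

Let $h:(0,1]\to(0,\infty)$ be a Borel function, and assume that for some $u_0\in(0,1]$
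\begin{equation}\label{eq:h}
h(u)\ge c\,u^2\quad\text{for all }u\in(0,1],\qquad\text{where }c:=h(u_0)/u_0^2 .
\end{equation}
The cost is called \emph{superquadratic} if this holds with $u_0=1$; the basic example is $h(u)=cu^2$. With $\widehat X^u(\tau):=\E^u[X\,|\,\F(\tau)]$, the problem is to minimize
\begin{equation}\label{eq:J}
J(\tau,u):=\E^u\Big[\big(X-\widehat X^u(\tau)\big)^2+\int_0^\tau h\big(u(t)\big)\,\ud t\Big]
\end{equation}
over $(\tau,u)\in\T\times\U$. The integral is at least $cA^u(\tau)$. In particular, $J(\tau,u)<\infty$ forces $\P^u(\tau<\infty)=1$.

\section{Elementary Filtering}\label{sec:bayes}

For $(s,z)\in[0,\infty)\times\R$, set
\[
F(s,z):=\int_\R e^{bz-b^2s/2}\mu(\ud b),\qquad
\mu_{s,z}(\ud b):=\frac{e^{bz-b^2s/2}}{F(s,z)}\,\mu(\ud b),\qquad
G(s,z):=\int_\R b\,\mu_{s,z}(\ud b).
\]
The functions $F$ and $G$ are smooth up to $s=0$, by \eqref{eq:prior}.

Let $\tau\in\T$, and let $\xi\ge0$ be $\G(\tau)$-measurable. Optional sampling on $\{\tau\le n\}$, followed by monotone convergence, gives
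\begin{equation}\label{eq:LR}
\E^u[\,\xi\,;\,\tau<\infty\,]=\E[\,\xi\,\Lambda^u(\tau)\,;\,\tau<\infty\,].
\end{equation}
On the right, $X$ is independent of $Y$ and can be integrated out. This yields the \textsc{Bayes} rule: on $\{\tau<\infty\}$, the $\P^u$-conditional law of $X$ given $\F(\tau)$ is $\mu_{A^u(\tau),Z^u(\tau)}$, and so
\begin{equation}\label{eq:bayes}
\widehat X^u(\tau)=G\big(A^u(\tau),Z^u(\tau)\big).
\end{equation}

\section{Reformulation}\label{sec:mix}

We use the \textsc{Dambis--Dubins--Schwarz} theorem \cite[Theorem 3.4.6]{KS} in the following form. \emph{Let $Z$ be a continuous local martingale of a filtration $(\overline\F(t))$ satisfying the usual conditions, with $Z(0)=0$. Suppose that $\langle Z\rangle$ increases strictly to infinity, and let $T$ be its inverse. Then $Z(T(\cdot))$ is a Brownian motion of the filtration $(\overline\F(T(s)))$.}

We apply this to $Z^u$ \emph{under the reference measure} $\P$, with $(\overline\F(t))$ the $\P$-augmentation of $\mathbb F$. Writing $T^u$ for the inverse of $\langle Z^u\rangle=A^u$, we obtain the $\P$-Brownian motion $B^u:=Z^u(T^u(\cdot))$.

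\begin{proposition}\label{prop:mix}
For every $(\tau,u)\in\T\times\U$ there is a jointly measurable family $(\rho_r)_{0<r<1}$ in $\T$ such that, for all Borel functions $\varphi\ge0$,
\begin{equation}\label{eq:mix}
\E^u\big[\varphi\big(X,A^u(\tau),Z^u(\tau)\big);\,\tau<\infty\big]
=\int_0^1\E^1\big[\varphi\big(X,\rho_r,Y(\rho_r)\big);\,\rho_r<\infty\big]\,\ud r .
\end{equation}
If $A^u(\tau)=\rho(B^u)$ holds $\P$-a.s.\ for some $\rho\in\T$, one may take $\rho_r=\rho$ for all $r$.
\end{proposition}

\begin{proof}
We work under $\P$, and write $B:=B^u$ and $S:=A^u(\tau)$. Then $\{S<\infty\}=\{\tau<\infty\}$, and $Z^u(\tau)=B(S)$ on this event.

Let $q>0$ be rational. The event $\{S\le q\}=\{\tau\le T^u(q)\}$ and the path of $B$ on $[0,q]$ are $\overline\F(T^u(q))$-measurable, so they are jointly independent of $B(q+\cdot)-B(q)$. Hence
\[
\P(S\le q\,|\,B)=K_q(B)
\]
for a Borel functional $K_q$, with values in $[0,1]$, of the path on $[0,q]$ alone. Define $\rho_r:=\inf\{q:K_q>r\}$, with $\inf\emptyset=\infty$. For $t>0$ we have $\{\rho_r<t\}=\{r<\sup_{q<t}K_q\}$. Thus $\rho_r\in\T$, the family is jointly measurable, and
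\[
\int_0^1\mathbf 1_{\{\rho_r(B)<t\}}\,\ud r=\sup_{q<t}K_q(B)=\P(S<t\,|\,B)\qquad\text{a.s.}
\]
So the law of $(B,S)$ is the average over $r$ of the laws of $(B,\rho_r(B))$. If $S=\rho(B)$, this is also trivially true for the choice $\rho_r=\rho$.

Both $B$ and $Y$ are Brownian motions independent of $X$. Therefore the law of $(X,B,S)$ is the average of the laws of $(X,Y,\rho_r)$, and for Borel $\psi\ge0$
\[
\E\big[\psi(X,S,B(S));\,S<\infty\big]=\int_0^1\E\big[\psi(X,\rho_r,Y(\rho_r));\,\rho_r<\infty\big]\,\ud r .
\]
Take $\psi(b,s,z)=\varphi(b,s,z)\,e^{bz-b^2s/2}$ and apply \eqref{eq:LR} on both sides.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The Problem without Control}

Put $\ell(b,s,z):=(b-G(s,z))^2+cs$, and define $L(t):=\ell(X,t,Y(t))$ and $L(\infty):=\infty$. The paths of $L$ are continuous maps of $[0,\infty]$ into $[0,\infty]$. By \eqref{eq:bayes},
\[
C(\rho):=\E^1\big[L(\rho)\big],\qquad\rho\in\T,
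\]
is the expected cost of observing at intensity $1$ until time $\rho$, at price $c$ per unit of time. Its infimum $C_*$ satisfies $0\le C_*\le C(0)<\infty$.

\begin{proposition}\label{prop:exist}
The function $C$ has a minimizer $\tau^*\in\T$ such that $\tau^*\le\rho$ holds $\P^1$-a.s.\ for every minimizer $\rho$.
\end{proposition}

\begin{proof}
Let $e:=C-C_*\ge0$. The pathwise identity $L(\rho\wedge\rho')+L(\rho\vee\rho')=L(\rho)+L(\rho')$ gives $e(\rho\wedge\rho')\le e(\rho)+e(\rho')$. By induction and \textsc{Fatou}'s lemma, every sequence $(\tau_n)$ in $\T$ satisfies
\begin{equation}\label{eq:sub}
e\big(\inf\nolimits_n\tau_n\big)\le\sum\nolimits_n e(\tau_n).
\end{equation}
Choose $\tau_n$ with $e(\tau_n)\le2^{-n}$. Then $e(\inf_{k\ge n}\tau_k)\le2^{1-n}$, so $\liminf_n\tau_n$ is a minimizer, again by \textsc{Fatou}'s lemma.

Let $m\le C_*/c$ be the infimum of $\E^1[\rho]$ over all minimizers. Take a sequence of minimizers whose means tend to $m$, and let $\tau^*$ be its infimum. By \eqref{eq:sub}, $\tau^*$ is a minimizer, and its mean is $m$. If $\rho$ is any minimizer, then so is $\rho\wedge\tau^*$. Thus $\E^1[\rho\wedge\tau^*]\ge\E^1[\tau^*]$, which means that $\tau^*\le\rho$ a.s.
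\end{proof}

\subsection{The Problem with Control, and Stopping Fast}

For the constant control $u^o\equiv u_0$, the time-changed signal is $B^o(s):=u_0Y(s/u_0^2)$. We set
\[
\tau^o:=u_0^{-2}\,\tau^*(B^o).
\]

\begin{theorem}[\textsc{Ekstr\"om \& Karatzas}]\label{thm:main}
Assume \eqref{eq:prior} and \eqref{eq:h}.
\begin{enumerate}
\item[(i)] The minimum of $J$ over $\T\times\U$ is $C_*$, and it is attained by $(\tau^o,u^o)$. Every minimizer of $J(\cdot,u^o)$ therefore forms an optimal pair with $u^o$, and $\tau^o$ is the smallest such minimizer.
\item[(ii)] Every optimal pair $(\tau,u)$ satisfies
\begin{equation}\label{eq:fast}
\P^1(\tau^*>t)\le\P^u\big(A^u(\tau)>t\big)\le\P^u(\tau>t),\qquad0\le t<\infty .
\end{equation}
\end{enumerate}
In particular, for a superquadratic cost the full-bang pair $(\tau^*,1)$ is optimal, and its termination time is stochastically the smallest among all optimal pairs.
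\end{theorem}

\begin{proof}
Suppose that $J(\tau,u)<\infty$, and take $(\rho_r)$ from Proposition \ref{prop:mix}. The choice $\varphi\equiv1$ shows that $\P^1(\rho_r<\infty)=1$ for almost every $r$. By \eqref{eq:h}, \eqref{eq:bayes} and the choice $\varphi=\ell$,
\begin{equation}\label{eq:chain}
J(\tau,u)\ \ge\ \E^u\big[\ell\big(X,A^u(\tau),Z^u(\tau)\big)\big]\ =\ \int_0^1C(\rho_r)\,\ud r\ \ge\ C_* .
\end{equation}

(i) By \eqref{eq:Y} and Brownian scaling, $(X,B^o)$ has under $\P^{u^o}$ the law that $(X,Y)$ has under $\P^1$. The map $\rho\mapsto u_0^{-2}\rho(B^o)$ is an order-preserving bijection of $\T$. Since $h(u_0)=cu_0^2$, it satisfies $J\big(u_0^{-2}\rho(B^o),u^o\big)=C(\rho)$. The claim follows from \eqref{eq:chain} and Proposition \ref{prop:exist}.

(ii) For an optimal pair, equality holds throughout \eqref{eq:chain}. Hence, for almost every $r$, the time $\rho_r$ minimizes $C$, and so $\rho_r\ge\tau^*$ holds $\P^1$-a.s. Now \eqref{eq:mix} gives
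\[
\P^u\big(A^u(\tau)>t\big)=\int_0^1\P^1(\rho_r>t)\,\ud r\ge\P^1(\tau^*>t).
\]
The second inequality in \eqref{eq:fast} holds because $A^u(\tau)\le\tau$.
\end{proof}

\subsection{The Form of the Stopping Rule}\label{sec:form}

In Theorems 5.1 and 5.2 of \cite{EK}, the time $\tau^*$ is written as a first entry time and $\tau^o$ as the minimizer of a running cost. We check here that these are the times found above. Both descriptions go back to \cite{EKV}.

Let $H:=\partial G/\partial z$, so that $H(s,z)$ is the variance of $\mu_{s,z}$. The process $\widehat X^u=G(A^u,Z^u)$ is an $L^2$-bounded $\P^u$-martingale, and by \textsc{It\^o}'s formula its quadratic variation is $\int H^2(A^u,Z^u)\,\ud A^u$. For $\P^u$-a.s.\ finite $\tau\in\T$, it follows that
\begin{equation}\label{eq:var}
\E^u\big(X-\widehat X^u(\tau)\big)^2=\Var(X)-\Var\big(\widehat X^u(\tau)\big)
=\Var(X)-\E^u\int_0^\tau H^2(A^u,Z^u)\,\ud A^u .
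\end{equation}
In particular, $\E^u\int_0^\infty H^2(A^u,Z^u)\,\ud A^u\le\Var(X)$. Hence for all $\tau\in\T$
\[
J(\tau,u^o)=\Var(X)+\E^{u^o}\int_0^\tau\big(c-H^2(A^{u^o},Z^{u^o})\big)\,\ud A^{u^o},
\]
both sides being infinite if $\P^{u^o}(\tau=\infty)>0$. The last expectation is the running cost of \cite[Theorem 5.2]{EK}, so its minimizers are those in Theorem \ref{thm:main}(i).

Next, let $C_{s,z}$ be the function $C$ for the prior $\mu_{s,z}$, which again satisfies \eqref{eq:prior}. The \emph{stopping region} is the set of states in which it is optimal to take no further observations:
\[
\D:=\big\{(s,z)\in[0,\infty)\times\R:\ C_{s,z}(\rho)\ge C_{s,z}(0)\text{ for all }\rho\in\T\big\}.
\]
In \cite{EK} the states are labelled by $x=G(s,z)$ instead of $z$. There $H(s,z)$ is written $\Psi(s,x)$, the difference $\inf_\rho C_{s,z}(\rho)-C_{s,z}(0)$ is written $v(s,x)$, and $\D$ appears as $\{v=0\}$.

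\begin{proposition}\label{prop:hit}
The set $\D$ is closed, and $\tau^*$ equals $\tau_\D:=\inf\{t\ge0:(t,Y(t))\in\D\}$, $\P^1$-a.s.
\end{proposition}

\begin{proof}
The density of $\P^1$ with respect to $\P$ on $\F(t)$ is $F(t,Y(t))$. Replacing $\mu$ by $\mu_{s,z}$ translates the arguments of $F,G,H$ by $(s,z)$ and divides $F$ by $F(s,z)$. With $f:=(c-H^2)F$, identity \eqref{eq:var} and \textsc{Fubini}'s theorem therefore give
\[
I_{s,z}(\rho):=\E\int_0^\rho f\big(s+t,z+Y(t)\big)\,\ud t=F(s,z)\big(C_{s,z}(\rho)-C_{s,z}(0)\big),
\]
as well as $\E\int_0^\infty f^-(s+t,z+Y(t))\,\ud t<\infty$. In particular, $I_{0,0}$ and $C$ have the same minimizers.

Call $\rho\in\T$ \emph{local} if $\rho$ and $Y(\cdot\wedge\rho)$ are bounded. For local $\rho$, the set $O_\rho:=\{(s,z):I_{s,z}(\rho)<0\}$ is open in $[0,\infty)\times\R$, since $f$ is continuous. Every stopping time is an increasing limit of local ones. By monotone convergence for $f^+$ and $f^-$, the complement of $\D$ is thus the union of these sets $O_\rho$. So $\D$ is closed, and countably many $O_\rho$ cover its complement.

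Fix a local $\rho$, and let $\Gamma:=\{\tau^*<\infty,\ (\tau^*,Y(\tau^*))\in O_\rho\}$. On $\Gamma$, prolong $\tau^*$ by the time $\rho\big(Y(\tau^*+\cdot)-Y(\tau^*)\big)$. By the strong \textsc{Markov} property of Brownian motion, this changes $I_{0,0}$ by $\E[I_{\tau^*,Y(\tau^*)}(\rho);\Gamma]$. The integrand is negative on $\Gamma$, so optimality forces $\P(\Gamma)=0$; then also $\P^1(\Gamma)=0$, by \eqref{eq:LR}. Hence $\tau_\D\le\tau^*$ a.s.\ under both measures.

Conversely, on $\{\tau_\D<\infty\}$ fix the path up to time $\tau_\D$. As a function of the later increments, $(\tau^*-\tau_\D)^+$ is then an element of $\T$. Since $(\tau_\D,Y(\tau_\D))\in\D$, the strong \textsc{Markov} property gives $\E\int_{\tau_\D}^{\tau^*}f(t,Y(t))\,\ud t\ge0$. Thus $\tau_\D$ is a minimizer too, and $\tau^*\le\tau_\D$ holds $\P^1$-a.s.\ by Proposition \ref{prop:exist}.
\end{proof}

\begin{remark}
Given any $u\in\U$, let $\widehat\tau$ be the first entry time of $(A^u,Z^u)$ into $\D$, modified on a $\P$-null set if necessary so that it belongs to $\T$. Then $A^u(\widehat\tau)=\tau_\D(B^u)$ holds $\P$-a.s. By the last sentence of Proposition \ref{prop:mix}, the triple $(X,A^u(\widehat\tau),Z^u(\widehat\tau))$ has under $\P^u$ the law that $(X,\tau^*,Y(\tau^*))$ has under $\P^1$. So $(\widehat\tau,u)$ satisfies \eqref{eq:fast}, and it is an optimal pair when $h(u)=cu^2$. These are the pairs considered in \cite[subsection 5.4]{EK}.
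\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Other Criteria for the Error}

Let $\lambda:\R^2\to[0,\infty)$ be continuous, with $\E[\lambda(X,\E X)]<\infty$, and replace the squared error in \eqref{eq:J} by $\lambda(X,\widehat X^u(\tau))$. Proposition \ref{prop:exist} and Theorem \ref{thm:main} remain true, with the same proofs, upon setting $\ell(b,s,z):=\lambda(b,G(s,z))+cs$. This includes the one-sided error $(X-\widehat X^u(\tau))^+$, proposed for study in \cite[subsection 1.2]{EK}. The arguments of subsection \ref{sec:form} are specific to the squared error.

\subsection{The Gaussian Prior}

If $\mu$ is Gaussian with variance $1/p$, then $\mu_{s,z}$ is Gaussian with variance $1/(p+s)$. Conditioning on $\F(\rho)$ gives $C(\rho)=\E^1[k(\rho)]$, where
\[
k(s)=\frac1{p+s}+cs\qquad\text{or}\qquad k(s)=\frac1{\sqrt{2\pi(p+s)}}+cs
\]
for the squared and the one-sided error, respectively. Both functions are strictly convex, so $\tau^*$ is the constant that minimizes $k$:
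\[
\tau^*=\big(c^{-1/2}-p\big)^+\qquad\text{or}\qquad\tau^*=\big((8\pi c^2)^{-1/3}-p\big)^+ .
\]
In either case it is optimal to observe at intensity $u_0$ until time $\tau^*/u_0^2$. The first formula is the one found in \cite{EKV} and \cite{EK}.

\begin{thebibliography}{99}

\bibitem{BC}
\textsc{Baxter, J.R. \& Chacon, R.V.} (1977) Compactness of stopping times. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} \textbf{40}, 169--181.

\bibitem{CGG}
\textsc{Campbell, S., Gaitsgori, G. \& Groenewald, R.} (2025) A sequential testing problem with signal control. arXiv:2509.18209.

\bibitem{EMS}
\textsc{Edgar, G.A., Millet, A. \& Sucheston, L.} (1982) On compactness and optimality of stopping times. In \emph{Martingale Theory in Harmonic Analysis and Banach Spaces}, Lecture Notes in Mathematics, Springer-Verlag, Berlin.

\bibitem{EK}
\textsc{Ekstr\"om, E. \& Karatzas, I.} (2021) A sequential estimation problem with control and discretionary stopping. arXiv:2110.14366.

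\bibitem{EKV}
\textsc{Ekstr\"om, E., Karatzas, I. \& Vaicenavicius, J.} (2022) Bayesian sequential least-squares estimation for the drift of a Wiener process. \emph{Stochastic Process. Appl.} \textbf{145}, 335--352.

\bibitem{ElK}
\textsc{El Karoui, N.} (1981) Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Mathematics} \textbf{876}, 73--238.

\bibitem{KS}
\textsc{Karatzas, I. \& Shreve, S.E.} (1991) \emph{Brownian Motion and Stochastic Calculus.} Second Edition, Springer-Verlag, New York.

\bibitem{KQ}
\textsc{Kobylanski, M. \& Quenez, M.-C.} (2010) Optimal stopping in a general framework. arXiv:1009.3862.

\bibitem{PP}
\textsc{Pennanen, T. \& Perkki\"o, A.-P.} (2018) Optimal stopping without Snell envelopes. arXiv:1812.04112.

\bibitem{PS}
\textsc{Peskir, G. \& Shiryaev, A.N.} (2006) \emph{Optimal Stopping and Free-Boundary Problems.} Birkh\"auser, Basel.

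\bibitem{SS}
\textsc{Shmaya, E. \& Solan, E.} (2014) Equivalence between random stopping times in continuous time. arXiv:1403.7886.

\end{thebibliography}

\end{document}
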